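# The Limits to Forecasting a Diffusion with Known Rates on an Unknown Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Baek et al. showed that unbiased estimation of the population size $N$ in a well-mixed Bass or SIR model needs about $N^{2/3}$ cases. We study what the case curve can predict when the contact network is unknown and arbitrary. We assume that individuals share known contact and recovery rates, and that the diffusion starts from one case with no spontaneous adoption. A network is *balanced* if everyone also receives contacts at the same rate, as in an undirected network.

First, fit the well-mixed model to $m$ cases with a moment estimator $\hat N$. If $m=o(\hat N)$, the fitted curve is asymptotically a lower bound on the entire future of the diffusion, including its final size. This holds on every balanced network when $R_0\ge1.63$, which includes the Bass model, and on every regular graph when $R_0>1$.

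Second, consider a forecaster who may abstain, but who must be right on every network in a given class and must answer when the population is infinite. We find the critical exponent $a$ up to which such a forecaster can extrapolate from $m$ cases to $m^a$. It is $3/2$ for balanced networks with $R_0\ge1.28$, so the well-mixed population is a worst case. For general directed networks it is strictly smaller, about $1.37$ for the Bass model.

## 1. Introduction

The SIR model (Kermack and McKendrick 1927) and the Bass model (Bass 1969) replace a contact network by one number, the size $N$ of a well-mixed population. A forecaster estimates $N$ from the early cases and reads the future off the fitted curve. Baek et al. (2020) showed that this takes time even when the model is correct and its rates are known: an unbiased estimator needs order $N^{2/3}$ cases. Equivalently, $m$ cases are informative about population sizes only up to $m^{3/2}$.

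Real populations are not well mixed, and their networks are rarely known. This raises a broader question: *what can be forecast from the case curve when the network is arbitrary?* One might expect very little. The first $m$ cases are a vanishing fraction of those to come, and the rest of the network may contain bottlenecks and dead ends.

We keep the assumption of Baek et al. that individuals share a known contact rate $\beta$ and recovery rate $\gamma$, and we take the innovation rate to be zero. Who contacts whom is governed by an unknown stochastic matrix. The matrix and the first case may both be chosen adversarially.

Our first result is that the well-mixed fit errs in only one direction. Suppose the fit says that the diffusion is at an early stage, meaning $m=o(\hat N)$. Then, up to a factor $1-o(1)$, the true cumulative count stays above the fitted curve at all future times. This holds on every balanced network if $R_0=\beta/\gamma\ge 1.63$, and on every regular or vertex-transitive network if $R_0>1$. No expansion or mixing condition is needed. The bound on the final size is attained in the well-mixed model once $m\gg N^{2/3}$.

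Our second result identifies how far exponential growth can be extrapolated. On balanced networks with $R_0\ge1.28$, a curve that shows no depletion after $m$ cases keeps growing exponentially until $m^{3/2-\varepsilon}$ cases. No forecaster can certify growth until $m^{3/2+\varepsilon}$ cases. For general directed networks, the critical exponent is instead the root of
$$a+\frac{2\beta}{\beta-\gamma}\,(a\log a-a+1)=\frac32 .$$

Two mechanisms drive these results. Since $\beta$ is known, the curve reveals how many contacts were wasted on people already infected, and little waste implies that the diffusion is widely spread. In addition, unusually fast chains of infection run far ahead of the bulk. They sample the parts of the network that the bulk will reach later, so an obstacle there already causes waste now.

These forecasts are informative only when a small fraction of contacts is wasted. Otherwise, as on a sparse graph, the data reveal this and our guarantees are silent. We do not treat the case in which $\beta$ is estimated from the same curve.

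### 1.1. Related Literature

**SIR Model.** The closest work is Baek et al. (2020). Berchenko (2026) gives a sharp likelihood theory at the $N^{2/3}$ scale in a removal model and shows that nuisance trends raise the exponent. Melikechi et al. (2022) study limits to prediction from noisy SIR trajectories. These results concern parametric families. Prasse and Van Mieghem (2022) and Keliger and Horváth (2026) ask why dynamics can be predicted when the network cannot be reconstructed. Sridhar and Kar (2021) and Keliger and Ráth (2024) bound the error of mean-field approximations in terms of the network. We need such an approximation over a logarithmically long time, and we must certify it from the case curve.

**Bass Model.** Fibich and Levin (2023) bound adoption on networks with homogeneous rates. Their *upper* bound is the Bass curve with the true population size. Theorem 3.1 shows that the curve with the *fitted* size is a *lower* bound. This agrees in direction with the downward bias in market-size estimates reported by Van den Bulte and Lilien (1997) for a different estimator. Baideriakov et al. (2027) prove two-point lower bounds for Poisson demand waves.

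**Methods.** We use the branching coupling of Ball and Donnelly (1995) and the backward description of the epidemic curve in Barbour and Reinert (2013). The change of measure in Lemma 4.4 comes from the theory of branching random walks (Biggins 1977, Lyons 1997). Bounding a population from below by counting coincidences is in the spirit of Chao (1984).

## 2. Model

Fix $\beta>\gamma\ge0$, and let $r=\beta-\gamma$ and $R_0=\beta/\gamma$. The Bass model without innovation is the case $\gamma=0$, where $R_0=\infty$.

### 2.1. Deterministic Diffusion Model

In a well-mixed population, the cumulative fraction $c$ and the infectious fraction $i$ satisfy
$$c'=\beta(1-c)\,i,\qquad i'=c'-\gamma i. \tag{1}$$
We write the solution with $c(t)\sim e^{rt}$ as $t\to-\infty$ in the form $c(t)=\Phi(e^{rt})$. The following classical representation serves as the definition of $\Phi$.

Consider a *backward tree* in which each member has children at the ages of a Poisson process with intensity $\beta e^{-\gamma u}du$. Let $t_j$ be the birth times, with the root born at time 0, and put $B_t=\sum_{t_j\le t}e^{-\gamma(t-t_j)}$. Births occur at rate $\beta B_t$. Hence $e^{-rt}B_t$ is a martingale with mean 1 and variance at most $\beta/r$. Let $Y$ be its limit and set
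$$\Phi(z)=1-\mathbb E e^{-zY}.$$
Splitting the tree at its root gives $1-\Phi(z)=\exp(-\beta\int_0^\infty e^{-\gamma u}\Phi(ze^{-ru})du)$, which is the integrated form of (1).

The function $\Phi$ is increasing and concave, and $z-z^2\,\mathbb EY^2/2\le\Phi(z)\le z$. The value $\Phi(\infty)$ is the usual final attack rate. For the Bass model, $\Phi(z)=z/(1+z)$.

### 2.2. Stochastic Diffusion Model

A *network* consists of a finite set $V$, a stochastic matrix $P$ on $V$, and one initially infectious individual. Everyone else is initially susceptible. An infective $x$ contacts $y$ at rate $\beta P(x,y)$ and recovers at rate $\gamma$. A contact infects its target if the target is susceptible. Otherwise the contact is *wasted*. The *complete network* $P\equiv1/N$ gives the well-mixed stochastic model.

**Definition 2.1.** A network is *balanced* if the columns of $P$ also sum to one. It is *regular* if it is balanced and either all nonzero entries of $P$ are equal or $P$ is vertex-transitive.

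Self-contacts are allowed. Thus every undirected weighted graph with weighted degrees at most $\beta$ defines a balanced network, with the unused rate counted as waste.

Let $\mathcal I(t)$ be the set of infectives and $I(t)$ its size. Let $C(t)$ be the cumulative number of cases and $W(t)$ the number of wasted contacts. The *infinite population* is the linear birth–death process with rates $\beta$ and $\gamma$, in which $W\equiv0$.

## 3. Limits to Forecasting

**Observations.** Let $\tau=\inf\{t:C(t)=m\}$. The forecaster knows $\beta$ and $\gamma$, and sees only $O_m=(C(t),I(t))_{t\le\tau}$. From this she can compute
$$A(t)=\beta\int_0^tI(u)\,du,\qquad \Delta(t)=A(t)-C(t)+1 .$$
The process $A$ is the compensator of the number of contacts, so $\Delta$ estimates the unobserved waste $W$.

On the complete network, $W(\tau)\approx m^2/(2N)$. This suggests the estimator and fitted curve
$$\hat N=\frac{m^2}{2\,(\Delta(\tau)_++b\sqrt m)},\qquad \hat C(s)=\hat N\,\Phi\big(me^{rs}/\hat N\big).$$
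The noise margin $b=b_m$ is any sequence tending to infinity.

**Theorem 3.1.** *Let $\mathcal N$ be either*

- *the class of balanced networks, with $R_0>1/(2-2\log2)\approx1.629$; or*
- *the class of regular networks, with any $R_0>1$.*

*Let $\varepsilon_m\to0$ and $E_m=\{\tau<\infty,\ m/\hat N\le\varepsilon_m\}$. For every $\varepsilon>0$, the probability that $E_m$ occurs and*
$$(1-\varepsilon)\,\hat C(s)\ \le\ C(\tau+s)\ \le\ (1+\varepsilon)\,me^{rs}\qquad\text{for all }s\ge0$$
*fails tends to zero as $m\to\infty$, uniformly over $\mathcal N$.*

The event $E_m$ is observable. The two bounds agree to first order while $me^{rs}=o(\hat N)$. Beyond that point the lower bound continues through the peak and gives $C(\infty)\ge(1-\varepsilon)\hat N\Phi(\infty)$.

The next proposition shows that this bound on the final size is sharp and that no upper bound can accompany it.

**Proposition 3.2.** *Let $m=o(N)$ and $bN=o(m^{3/2})$.*

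*(a) On the complete network of size $N$, given $\tau<\infty$, both $\hat N/N$ and $C(\infty)/(\hat N\Phi(\infty))$ tend to 1 in probability.*

*(b) For any $N'\ge N$ there is an undirected network on which the law of $O_m$ is within $o(1)$ in total variation of its law in (a). On this network, given $\tau<\infty$, the final size is of order $N'$ with probability tending to one.*

### 3.1. The Forecast Horizon

**Evaluation Metric.** For $a>1$, let $s_m(a)=(a-1)(\log m)/r$. This is the time that exponential growth takes to turn $m$ cases into $m^a$. A *forecaster* sees $O_m$ and either abstains or predicts $C(\tau+s_m(a))$. It may be randomized.

- It is *reliable* on a class if, for every $\varepsilon>0$, the probability of issuing a prediction with relative error above $\varepsilon$ tends to zero uniformly over the class.
- It is *nontrivial* if, in the infinite population, the probability that $\tau<\infty$ and it abstains tends to zero.

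Let $J(a)=a\log a-a+1$. Define $a_0,a_1>1$ by
$$a_0+\frac{2\beta}{r}J(a_0)=\frac32,\qquad \frac\beta rJ(a_1)=\frac12 .$$

**Theorem 3.3.** *For every $R_0>1$ and each class below, a reliable nontrivial forecaster exists if $1<a<a^*$ and does not exist if $a>a^*$.*

| Class | $a^*$ | Value for the Bass model |
|---|---|---|
| Regular networks | $3/2$ | $3/2$ |
| Balanced networks | $\min\{3/2,\,a_1\}$ | $3/2$ |
| All networks | $a_0$ | $\approx1.37$ |

*For $a<a^*$, it suffices to predict $m^a$ when*
$$\Delta(t)\le\xi(t):=\big(1+\sqrt{A(t)}\big)\log m\qquad\text{for all }t\le\tau, \tag{2}$$
*and to abstain otherwise.*

The balanced exponent equals $3/2$ exactly when $R_0\ge1/(2-3\log\frac32)\approx1.276$. In particular, the first case of Theorem 3.1 would be false without some condition on $R_0$.

During exponential growth, time is proportional to the logarithm of the case count. On that scale, the test (2) detects the end of exponential growth by a fraction $1/a^*$ of the way there. The two-thirds found by Baek et al. is therefore the worst case over balanced networks with $R_0\ge1.28$. For the Bass model on directed networks, the fraction is about $0.73$.

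## 4. Proof of Theorem 3.1

Throughout, $K$ is a constant that may change from line to line. It depends on $\beta$, $\gamma$ and exponents fixed in the argument. Any other dependence is shown in subscripts. All asymptotic statements are uniform in the network. A statement holds *w.h.p. on $E$* if the probability that $E$ occurs and the statement fails tends to zero. We write $\ell=\exp((\log m)^{1/4})$, and $\mathcal F_t$ for the full history up to time $t$.

We first state five lemmas, which are proved in Appendix A.

**Lemma 4.1.** *The following hold w.h.p.*

*(a) $|\Delta(t)-W(t)|\le\xi(t)$ whenever $A(t)\le3m$.*

*(b) Suppose $A\le3m$ and $W\le w+2\xi$ on $[t',t'']$, where $w+\log^2m=o(A(t'))$. Then, uniformly on this interval,*
$$C(t)\sim A(t)\sim(\beta/r)I(t)\sim C(t')e^{r(t-t')}.$$

*(c) If $\tau<\infty$ and $I(\tau)\sim(r/\beta)m$, then $e^{-rs}C(\tau+s)$ is within $o(m)$ of a nonincreasing function that starts at $m$, uniformly in $s\ge0$.*

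In the next three lemmas, the diffusion starts at time 0 from an arbitrary configuration with $n\ge1$ infectives. Let $\rho$ be the uniform distribution on them. Let $H_t=e^{\beta t(P-\mathrm{Id})}$, and let $X$ be the random walk with this semigroup and $X_0\sim\rho$. Entrywise,
$$P\le KH_1,\qquad H_t\le e^{\beta u}H_{t+u}. \tag{3}$$

In the *branching random walk* (BRW), each particle dies at rate $\gamma$ and has children at rate $\beta$, placed according to $P$. The diffusion is obtained by deleting, in time order, each particle born at a nonsusceptible site together with its descendants.

For the BRW started at $x$, the mean number of particles alive at $y$ at time $u$ is $e^{ru}H_u(x,y)$. The mean number ever placed at $y$ by time $u$ is $\Gamma_u(x,y)$, where
$$\Gamma_u=\mathrm{Id}+\beta\int_0^ue^{rw}H_wP\,dw .$$
The rows of $\Gamma_u$ sum to at most $Ke^{ru}$. We measure collisions among the descendants of one case by
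$$q_u(x)=\sum_v(\Gamma_uP)(x,v)\,\big(1\wedge\Gamma_u(x,v)\big),\qquad \mathcal C(\rho,T)=\sum_{\substack{s,u\in\mathbb Z_{\ge0}\\ s+u\le T+3}}e^{-ru}\rho H_sq_u .$$

Let $c_v(t)$ be the probability that $v$ is not susceptible at time $t$, and $i_v(t)$ the probability that $v$ is infectious. The next lemma says that these satisfy the mean-field equations up to an error controlled by $\mathcal C$.

**Lemma 4.2.** *We have $c_v'=\beta(1-c_v)(iP)_v-\zeta_v$ and $i_v'=c_v'-\gamma i_v$, where*
$$\int_0^Te^{-rt}\|\zeta(t)\|_1dt\le Kn\,\mathcal C(\rho,T).$$
*Moreover, $C(t)$, $I(t)$ and $W(t)$ have variance at most $Kne^{2rt}$.*

We next give three forms of the birthday bound. For an integer $k\ge0$, let $\pi_k(x)$ be the probability that the BRW started at $x$ uses some site twice by time $k+1$.

**Lemma 4.3.**

*(a) $\|c(t)-c(0)\|_2^2\le2\,\mathbb E[W(t)-W(0)]$.*

*(b) With probability at least $1-4/\ell$, we have $\sum_{x\in\mathcal I(0)}\pi_k(x)\le2W(k+1)+\ell$.*

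*(c) Let $h=n\rho P$. With probability at least $1-K/\ell^2$, we have $\sum_v(h_v\wedge h_v^2)\le K(W(1)+\ell\sqrt n)$.*

The *lineage* $\omega_x$ of $x\in\mathcal I(t)$ is the path on $[0,t]$ that follows the chain of infections leading to $x$. It steps at the times when these infections occur, so $\omega_x(u)\in\mathcal I(u)$. The next lemma bounds the behavior of typical lineages at a future time $d$ by that of the lineages present at time $t$.

**Lemma 4.4 (look-ahead).** *Fix $\bar a>1$ and $\lambda$ such that $\kappa:=\lambda(\bar a-1)$ satisfies $\beta J(\bar a)<\kappa<r$. There is $\alpha\in(0,1/2]$ with the following property. Let $1\le t\le d\le\bar at$, let $g$ be a $[0,1]$-valued function of paths on $[0,t]$, and put $X^d(u)=X_{ud/t}$. With probability at least $1-Kt/\ell^2$,*
$$\big(\mathbb E\,g(X^d)^\alpha\big)^{1/\alpha}\le\frac Kn\Big[e^{\lambda(d-t)-rt}\sum_{x\in\mathcal I(t)}g(\omega_x)+\int_0^te^{-(r-\kappa)u}dW(u)+\ell\sqrt n\,e^{(\kappa-r/2)_+t}\Big]. \tag{4}$$
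*Also, for $f:V\to[0,1]$, with probability at least $1-K/\ell^2$,*
$$\sum_{x\in\mathcal I(t)}f(x)\le ne^{rt}\big(\rho H_tf+\ell/\sqrt n\big). \tag{5}$$

On a balanced network, collisions over a short time control those over a long time.

**Lemma 4.5.** *If $P$ is balanced and $0<\alpha\le1/2$, then for all $u\ge0$,*
$$e^{-ru}q_u\le K_k\,\pi_k^\alpha+K\big(1\wedge\pi_ke^{r(u-2k)}\big)^\alpha .$$

Let $\sigma_j$ be the first integer time at which $C\ge me^{-j}$. We apply Lemmas 4.3(b,c) and 4.4 at the stopping times $\sigma_j+t$. All parameters will be integers of size $O(\log m)$, and there will be polylogarithmically many test functions. Since $\ell$ exceeds every power of $\log m$, w.h.p. all these bounds hold at once. We may therefore choose the parameters in the light of later data.

### 4.1. Conditioning Shortly Before the Forecast

Fix a large integer $L$. Let $\sigma=\sigma_L$ and $n=I(\sigma)$, and let $\rho$ be uniform on $\mathcal I(\sigma)$. For a sequence $\eta_m\to0$, define the $\mathcal F_\sigma$-measurable quantities
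$$T_0=\frac1r\log\frac m{C(\sigma)}-\eta_m,\qquad \delta=\frac{2\,\mathbb E[W(\sigma+T_0)\mid\mathcal F_\sigma]+b\sqrt m}{m}.$$

On $E_m$ we have $A(\tau)\le2m$, and w.h.p. $W(\tau)=o(m)$. Thus Lemma 4.1(b) applies from the time when $A=me^{-L}/2$ until $\tau$. If $\eta_m\to0$ slowly enough, it gives $\sigma+T_0\le\tau$.

By Lemma 4.2, $W(\sigma+T_0)$ has conditional variance at most $K_Lm$. By Doob's inequality, w.h.p. the martingale $\Delta-W$ stays within $b\sqrt m/4$ of zero while $A\le2m$. Hence, w.h.p. on $E_m$,
$$\mathbb E[W(\sigma+T_0)\mid\mathcal F_\sigma]\le W(\tau)+b\sqrt m/4\le\Delta(\tau)+b\sqrt m/2 .$$
This gives $\delta\le m/\hat N$. We conclude that, w.h.p. on $E_m$,
$$(\beta/r)ne^{rT_0}\sim m,\qquad C(\sigma)\le Kme^{-L},\qquad |rT_0-L|\le K,\qquad m^{-1/2}\le\delta\le\varepsilon_m . \tag{6}$$
The conditions in (6) are $\mathcal F_\sigma$-measurable. Note also that $W(\sigma)\le\delta m/2$.

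### 4.2. Comparison with the Well-Mixed Curve

**Proposition 4.6.** *If $P$ is balanced and (6) holds, then uniformly in $s\ge0$,*
$$\mathbb E[C(\sigma+T_0+s)\mid\mathcal F_\sigma]\ge\frac m\delta\Phi(\delta e^{rs})-me^{rs}\big(KL^{-1/2}+K\mathcal C(\rho,T_0+s)+o(1)\big).$$

*Proof.* Condition on $\mathcal F_\sigma$ and measure time from $\sigma$.

*Step 1: the present cases are spread out.* Let $p=c(T_0)-c(0)$. Lemma 4.3(a) gives $\|p\|_2^2\le\delta m$.

The vectors $i(T_0)$ and $p$ are dominated by their BRW counterparts
$$ne^{rT_0}\rho H_{T_0}\qquad\text{and}\qquad n\beta\int_0^{T_0}e^{rw}\rho H_wP\,dw .$$
Each wasted contact deletes a subtree of mean size at most $Ke^{rT_0}$. So both differences have mass at most $K_L\delta m=o(m)$.

The total variation distance between $1+\mathrm{Poisson}(\beta w)$ and $\mathrm{Poisson}(\beta T_0)$ is at most $K(1+T_0-w)/\sqrt{T_0}$. The same bound therefore holds for $\|\rho H_wP-\rho H_{T_0}\|_1$. Integrating over $w$ and using (6),
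$$\|\beta i(T_0)-rp\|_1\le m\big(KL^{-1/2}+o(1)\big),\qquad \theta:=1\wedge\frac{\|p\|_1}m\ge1-Ke^{-L}-o(1). \tag{7}$$

*Step 2: a comparison solution.* Put $G(s)=\int_0^se^{-\gamma u}du$. Place the root of the backward tree at $v$, and place a child of a member at $v'$ at site $x$ with probability $P(x,v')$. This is possible because $P$ is balanced. Writing $x_j$ for the site of member $j$, set
$$\Xi_v(s)=\sum_{t_j\le s}rG(s-t_j)\,(pP)_{x_j},\qquad z_v(s)=1-\mathbb Ee^{-\Xi_v(s)} .$$
Splitting at the root gives $z_v=1-e^{-\Lambda^z_v}$, where
$$\Lambda^z(s)=rG(s)\,pP+\beta\int_0^se^{-\gamma u}z(s-u)P\,du .$$

Condition on the birth times and genealogy, and put $w_s=\sum_{t_j\le s}rG(s-t_j)=r\int_0^sB_u\,du$. Every power of $P$ is doubly stochastic. With the Cauchy–Schwarz inequality, this gives
$$\sum_v\mathbb E\,\Xi_v=w_s\|p\|_1,\qquad \sum_v\mathbb E\,\Xi_v^2\le w_s^2\,\delta m .$$
The function $(1-e^{-x})/x$ is convex and decreasing. Apply Jensen's inequality under the measure biased by $\Xi_v$, and then average over the tree:
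$$\|z(s)\|_1\ge\theta^2\,\frac m\delta\,\mathbb E\big(1-e^{-\delta w_s}\big). \tag{8}$$

*Step 3: stability.* Let $y(s)=c(T_0+s)-c(T_0)$. Solving the equations of Lemma 4.2 gives
$$\big|y_v(s)-(1-c_v(T_0))(1-e^{-\Lambda_v(s)})\big|\le\int_0^s|\zeta_v(T_0+u)|\,du,$$
where $\Lambda(s)=\beta G(s)\,i(T_0)P+\beta\int_0^se^{-\gamma u}y(s-u)P\,du$. Hence $D(s)=\|y(s)-z(s)\|_1$ satisfies
$$D(s)\le F(s)+\beta\int_0^se^{-\gamma u}D(s-u)\,du,$$
with
$$F(s)=s\,\|\beta i(T_0)-rp\|_1+\langle c(T_0),z(s)\rangle+\int_0^s\|\zeta(T_0+u)\|_1du .$$
Iterating yields $D(s)\le F(s)+\beta\int_0^se^{r(s-u)}F(u)\,du$.

Since $P$ contracts the Euclidean norm, the same iteration applied to $z\le\Lambda^z$ gives $\|z(s)\|_2\le Ke^{rs}\sqrt{\delta m}$. Also $\|c(T_0)\|_2^2\le\|c(T_0)\|_1\le2m$. Therefore
$$\langle c(T_0),z(s)\rangle\le\min\{2m,\ Km\sqrt\delta\,e^{rs}\}\le Km\,\delta^{1/4}e^{rs/2}.$$
Combining this with (7) and Lemma 4.2,
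$$D(s)\le me^{rs}\big(KL^{-1/2}+K\mathcal C(\rho,T_0+s)+o(1)\big).$$

*Step 4: conclusion.* Let $Y_s=e^{-rs}(1+w_s)$. By (8) and the subadditivity of $1-e^{-x}$,
$$\mathbb E\,C(T_0+s)\ge\theta m+\|z(s)\|_1-D(s)\ge\theta^2\,\frac m\delta\,\mathbb E\big(1-e^{-\delta e^{rs}Y_s}\big)-D(s).$$
The variables $Y_s$ have mean 1, are bounded in $L^2$, and converge to $Y$ in $L^2$. Thus
$$|\mathbb Ee^{-xY_s}-\mathbb Ee^{-xY}|\le x\min\{Kx,\ \mathbb E|Y_s-Y|\}.$$
At $x=\delta e^{rs}$ this is $o(x)$ uniformly in $s$, because $\delta\to0$. The proposition now follows from (7) and $\Phi(x)\le x$. $\square$

### 4.3. Future Collisions Are Controlled by Past Waste

Fix $M>1$. Put $U=r^{-1}\log(1/\delta)$ and $S=r^{-1}\log(M/\delta)$.

**Proposition 4.7.** *Under the hypotheses of Theorem 3.1, $\mathcal C(\rho,T_0+S)=o(1)$ w.h.p. on $E_m$.*

*Proof.* **Balanced networks.** The condition on $R_0$ says that $\beta J(2)<r$. We can therefore choose $\bar a>2$ and $\lambda$ as in Lemma 4.4, and then $\lambda<r$. Choose $\eta\in(0,1)$ with $1+1/(1-\eta)<\bar a$, and fix an integer $k$.

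Let $t_0=\sigma_j$ with $j=\lfloor(1-\eta)\log(1/\delta)\rfloor$. Let $n_0=I(t_0)$, and let $\rho_0$ be uniform on $\mathcal I(t_0)$. Since $W(\sigma)\le\delta m$, Lemma 4.1(b) applies from the time when $A=me^{-j}/2$ until $\sigma$. With $t=\sigma-k-1-t_0$, it gives
$$n_0\asymp m\delta^{1-\eta},\qquad t=(1-\eta)U+O_{L,k}(1),\qquad n_0e^{rt}\asymp me^{-L-rk}.$$
For every integer $0\le s\le T_0+S+3$, the time $d=t+k+1+s$ thus satisfies $d\le\bar at$ once $m$ is large.

Let $g=1\wedge\mu\pi_k$, where $\mu$ is $1$ or $e^{r(u-2k)}$. Lemma 4.3(b), applied at time $\sigma-k-1$, gives
$$\sum_{x\in\mathcal I(t_0+t)}g(x)\le2\mu\delta m.$$
Apply (4) from time $t_0$, with $g$ evaluated at the endpoint of the path. The last two terms of (4) contribute at most $K(\delta m+\ell\sqrt m)/n_0$. This is at most $K\delta^{\eta/2}$, because $\delta\ge m^{-1/2}$.

We have now bounded $\rho_0H_dg^\alpha$. To pass from $\rho_0$ to $\rho$, apply (5) on $[t_0,\sigma]$ with $f=H_sg^\alpha$. The result is
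$$\rho H_sg^\alpha\le K_L\big(\mu\delta e^{rk+\lambda(s+k)}\big)^\alpha+K\delta^{\alpha\eta/2}. \tag{9}$$

Insert both choices of $\mu$ into Lemma 4.5. For some $\eta'>0$,
$$e^{-ru}\rho H_sq_u\le K_L\big(\delta e^{r(s+u)}\big)^\alpha e^{-\alpha(r-\lambda)(s+k)}+K_{L,M,k}\,\delta^{\eta'} .$$
The sum defining $\mathcal C$ has $O(U^2)$ terms, and $\delta e^{r(s+u)}\le K_{L,M}$ in each. Summing first over $u$ and then over $s$,
$$\mathcal C(\rho,T_0+S)\le K_{L,M}\,e^{-\alpha(r-\lambda)k}+o(1).$$
Since $k$ is arbitrary, the claim follows.

**Regular networks.** Here $\max_x\pi_k(x)\le K_k\min_x\pi_k(x)$. This is clear in the vertex-transitive case. If all nonzero entries equal $p_0$, a union bound over pairs of particles gives $\pi_k\le K_kp_0$, and the first two children of the root give $\pi_k\ge p_0/K$. Lemma 4.3(b) at time $\sigma-k-1$ now shows that $\pi_k\le K_{L,k}\delta$ everywhere.

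Take $\lambda=r/2$ and $\bar a=1+3\eta_0$. For any $R_0>1$, Lemma 4.4 applies when $\eta_0$ is small, since $J(a)=o(a-1)$ as $a\downarrow1$. The terms with $s\le\eta_0U$ are handled as above, with $\eta=1/2$. By Lemma 4.5, each remaining term is at most $K_{L,k}(\delta e^{ru})^\alpha\le K_{L,M,k}\,\delta^{\alpha\eta_0}$. Their sum is $o(1)$. $\square$

### 4.4. Final Step

The upper bound in Theorem 3.1 follows from Lemma 4.1(c).

For the lower bound, fix a small $\varepsilon'>0$. Choose $M$ with $\Phi(M)\ge(1-\varepsilon')\Phi(\infty)$, and then choose $L$ large in terms of $M$ and $\varepsilon'$. For fixed $x\in[\varepsilon',M]$, define $s_x$ by $\delta e^{rs_x}=x$.

Both (6) and the conclusion of Proposition 4.7 are $\mathcal F_\sigma$-measurable, so we may condition on them. By Lemma 4.2, the conditional variance of $C(\sigma+T_0+s_x)$ is at most $K_Lme^{2rs_x}=o((me^{rs_x})^2)$. Proposition 4.6 and Chebyshev's inequality give, w.h.p. on $E_m$,
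$$C(\tau+s_x)\ge C(\sigma+T_0+s_x)\ge(1-\varepsilon')\frac m\delta\Phi(x).$$

Apply this on a finite grid from $\varepsilon'$ to $M$ whose consecutive ratios are at most $1+\varepsilon'$. Since $C$ is increasing and $\Phi$ is concave,
$$C(\tau+s)\ge(1-K\varepsilon')\frac m\delta\Phi(\delta e^{rs}) \tag{10}$$
for all $s\ge s_{\varepsilon'}$.

At $s=s_{\varepsilon'}$, the right side of (10) is at least $(1-K\varepsilon')me^{rs}$. Lemma 4.1(c) therefore extends (10) to all smaller $s$. Finally, $\delta\le m/\hat N$ and the concavity of $\Phi$ give $(m/\delta)\Phi(\delta e^{rs})\ge\hat C(s)$. $\square$

## 5. Conclusion

When the rates are known and few contacts are wasted, the case curve supports forecasts far beyond the observed data without knowledge of the network. On balanced networks with $R_0\ge1.63$, and on all regular networks, the fitted well-mixed curve is an asymptotic lower bound that cannot be improved by a constant factor. On these classes the exponent $3/2$ of the well-mixed model is also the exact worst-case horizon. Directed bottlenecks shorten the horizon by an explicit amount.

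Three questions remain open. The first is what survives when $\beta$ is fitted from the curve. The second is whether there are analogous results on sparse graphs, where a constant fraction of contacts is wasted locally. The third is whether Theorem 3.1 holds on all balanced networks for $R_0$ between $1.276$ and $1.629$.

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 4.1

The numbers of contacts and recoveries by time $t$ are $\Pi_1(A(t))$ and $\Pi_2(\gamma A(t)/\beta)$, where $\Pi_1$ and $\Pi_2$ are unit-rate Poisson processes. Apply Doob's inequality on each interval $[0,2^j]$, and take a union bound over $O(\log m)$ values of $j$. This shows that w.h.p. both processes satisfy $|\Pi(x)-x|\le(1+\sqrt x)\log m$ for all $x\le3m$. Since $\Delta-W=A-\Pi_1(A)$, part (a) follows.

The same bounds give $C=A+O(W+\xi)$ and $A'=\beta I=rA+O(W+\xi)$. On the interval in (b),
$$(W+\xi)/A\le K\big(w/A+\log m/\sqrt A\big)=o(1).$$
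So $A$ grows at exponential rate at least $r/2$, and the time integral of this bound is also $o(1)$. Integrating $(\log A)'$ proves (b).

For (c), compensate the contact and recovery processes after $\tau$ and integrate $e^{-rs}$ against them. The resulting martingales have variance at most $Km$, so w.h.p. they are $o(m)$ uniformly in $s$. Hence $e^{-rs}I(\tau+s)=f(s)+o(m)$, where
$$f(s)=(r/\beta)m-\int_0^se^{-ru}dW(\tau+u)$$
is nonincreasing. Extend $f$ by the constant $(r/\beta)m$ to $s<0$. Adding the recoveries, and integrating their martingale by parts, gives
$$e^{-rs}C(\tau+s)=f(s)+\gamma\int_0^\infty e^{-ru}f(s-u)\,du+o(m).$$
The main term is nonincreasing and equals $m$ at $s=0$. $\square$

### A.2. Proof of Lemma 4.2

Let $h_v(t)=\beta\sum_{y\in\mathcal I(t)}P(y,v)$. The two equations hold with $\zeta_v=\mathrm{Cov}(\mathbf 1\{v\text{ not susceptible}\},h_v)$.

Give each individual, independently, an infectious period and a list of contacts indexed by age of infection. Infection times are then first-passage times along chains of contacts.

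Compare two initial configurations that differ only at $x$, where $x$ is infectious in one of them. The state of $y\ne x$ at time $u$ can differ only if a self-avoiding chain of duration at most $u$ leads from $x$ to $y$. The mean number of such chains is at most $\Gamma_u(x,y)$. Hence a transition at $x$ changes the probability of any event about the state of $y$, a time $u$ later, by at most $1\wedge\Gamma_u(x,y)$. This also holds for $y=x$, since $\Gamma_u(x,x)\ge1$.

Let $\mathsf T$ be the semigroup of the diffusion. The covariance at time $t$ of two functions $F$ and $F'$ of the state is
$$\int_0^t\mathbb E\sum_{\text{transitions}}(\text{rate})\,(\text{jump of }\mathsf T_{t-s}F)\,(\text{jump of }\mathsf T_{t-s}F')\,ds .$$
By BRW domination and (3), the mean rate of transitions at $x$ at time $s$ is at most $Kne^{rs}(\rho H_{\lceil s\rceil+1})(x)$. Therefore
$$\|\zeta(t)\|_1\le Kn\int_0^te^{rs}\rho H_{\lceil s\rceil+1}\,q_{t-s}\,ds .$$
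Multiply by $e^{-rt}$, integrate, and use $q_u\le q_{\lceil u\rceil}$. This gives the first claim.

For $F=F'=C$ or $I$, the jumps are at most $Ke^{r(t-s)}$, so the variance is at most $Kne^{2rt}$. Minkowski's inequality gives the same bound for $A(t)$. Finally, up to a constant, $W$ differs from $A-C$ by a martingale with variance at most $Kne^{rt}$. $\square$

### A.3. Proof of Lemma 4.3

(a) Fix an initially susceptible $v$, and run the construction of A.2 with $v$ made immune. Given this run, the number of contacts aimed at $v$ by time $t$ is Poisson with some mean $\Lambda$.

In the true diffusion, $v$ is infected by time $t$ exactly when this number is positive. Each of these contacts also occurs in the true diffusion, and no later. The mean waste at $v$ is therefore at least
$$\mathbb E[\Lambda-1+e^{-\Lambda}]\ge\tfrac12\mathbb E(1-e^{-\Lambda})^2\ge\tfrac12c_v(t)^2 .$$
Summing over $v$ proves (a).

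(b) Build the diffusion from independent BRWs, one for each initial infective. If one of them uses a site twice, some particle in it is deleted, and its first deleted particle is a wasted contact. So $W(k+1)$ dominates a sum of independent indicators with mean $\sum_x\pi_k(x)$. If this mean is at most $\ell$, there is nothing to prove. Otherwise, apply Chebyshev's inequality.

(c) Let $N_v$ count the contacts made with $v$ by the initial infectives during $[0,1]$. Then $W(1)\ge\sum_v(N_v-1)_+$. Given the recovery times, $N_v$ is Poisson. Jensen's inequality for $x-1+e^{-x}$ gives $\mathbb E(N_v-1)_+\ge(h_v\wedge h_v^2)/K$.

Resampling one infective changes the sum by at most its old and new numbers of contacts. The Efron–Stein inequality bounds the variance by $Kn$, and Chebyshev's inequality finishes the proof. $\square$

### A.4. Proof of Lemma 4.4

Put $a=d/t$ and $\kappa'=\lambda(a-1)\le\kappa$. Paths record all their steps, including steps that stay at the same site. For a path with $j_u$ steps by time $u$, define
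$$Q_u=a^{j_u}e^{-(a-1)\beta u},\qquad Q_u^*=\sup_{v\le u}Q_ve^{-\kappa'v}\ \ge1 .$$
Then $Q_t$ is the likelihood ratio of the rate-$a\beta$ walk $X^d$ with respect to the rate-$\beta$ walk. Write $\mathbb E^a$ and $\mathbb E^1$ for their expectations.

For $\theta>0$ we have $\mathbb E^aQ_u^\theta=e^{\theta u\psi_\theta(a)}$, where
$$\psi_\theta(a)=\beta\big[(a^{1+\theta}-a)/\theta-(a-1)\big].$$
This function is convex in $a$, vanishes at $a=1$, and tends to $\beta J(a)$ as $\theta\to0$. Choose $\theta\le1$ with $\psi_\theta(\bar a)\le\kappa$. By convexity, $\psi_\theta(a)\le\kappa'$.

It follows that $(Q_ue^{-\kappa'u})^\theta$ is a supermartingale under $\mathbb E^a$, so $\mathbb P^a(Q_t^*>x)\le x^{-\theta}$. With $\alpha=\theta/3$, Hölder's inequality gives
$$(\mathbb E^ag^\alpha)^{1/\alpha}\le K\,\mathbb E^a[g/Q_t^*]. \tag{11}$$

For a path $\omega$ on $[0,u]$, set
$$\varphi_u(\omega)=e^{-ru}\,\mathbb E^1[\,Q_t\,g/Q_t^*\mid\omega\,].$$
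Since $Q_t^*\ge Q_ue^{-\kappa'u}$ and $Q$ is a martingale under $\mathbb E^1$,
$$0\le\varphi_u\le e^{-(r-\kappa)u},\qquad\varphi_t\le e^{\lambda(d-t)-rt}g .$$
Conditioning on the next step shows that, between steps, $\partial_u\varphi_u=\gamma\varphi_u-\beta\bar\varphi_u$. Here $\bar\varphi_u$ is the average of $\varphi_u$ over a one-step extension of the path.

Add to $\sum_{x\in\mathcal I(u)}\varphi_u(\omega_x)$, for each wasted contact so far, the value of $\varphi$ at the moment of that contact on the lineage it would have created. The resulting process is a martingale. Indeed, contacts contribute drift $\beta\bar\varphi$ and recoveries contribute $-\gamma\varphi$, which together cancel $\partial_u\varphi$.

This martingale starts at $n\,\mathbb E^a[g/Q_t^*]$. Its variance at time $t$ is at most
$$\int_0^te^{-2(r-\kappa)u}(\beta+\gamma)\,ne^{ru}du\le Knt\,e^{(2\kappa-r)_+t}.$$
Chebyshev's inequality and (11) give (4).

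For (5), use the same martingale with $\varphi_u=e^{-ru}H_{t-u}f$, evaluated at the current site. Its variance is at most $Kn$, and the contribution of wasted contacts is nonnegative. $\square$

### A.5. Proof of Lemma 4.5

Fix $x$, write $\pi=\pi_k(x)$, and let $w\le k$. In the BRW from $x$, let $\Lambda_v$ be the sum of $\beta P(y,v)$ over the sites $y$ of the particles alive throughout $[w,w+1]$. Then $\mathbb E\Lambda=\beta e^{-\gamma}e^{rw}H_wP(x,\cdot)$.

Given these particles, the numbers of children they place at different sites during $[w,w+1]$ are independent $\mathrm{Poisson}(\Lambda_v)$ variables. The probability that no site receives two is $e^{-\Sigma}$, where $\Sigma=\sum_v(\Lambda_v-\log(1+\Lambda_v))$. Hence $\mathbb E(1\wedge\Sigma)\le2\pi$.

On $\{\Sigma\le1\}$, every $\Lambda_v\le3$, and so $\|\Lambda\|_2^2\le8\Sigma$. The population at time $w$ has second moment at most $Ke^{2rw}$. Split $\mathbb E\Lambda$ according to whether $\Sigma\le1$, and use Jensen's inequality on one part and Cauchy–Schwarz on the other. This writes $e^{rw}H_wP(x,\cdot)=f+f'$ with $f,f'\ge0$ and
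$$\|f\|_2\le K\sqrt\pi,\qquad\|f'\|_1\le Ke^{rw}\sqrt\pi .$$
For $w>k$, multiply the decomposition at $k$ by $e^{r(w-k)}H_{w-k}$. Because $P$ is balanced, $H_{w-k}$ contracts both norms.

Now integrate over $w$, and put $B=\sqrt\pi\,(k+1+e^{r(u-k)})$. Each of $(\Gamma_u-\mathrm{Id})(x,\cdot)$ and $\Gamma_uP(x,\cdot)$ is a sum $F+F'$ of nonnegative vectors with $\|F\|_2\le KB$ and $\|F'\|_1\le Ke^{ru}\sqrt\pi$. In particular,
$$\|1\wedge\Gamma_u(x,\cdot)\|_2\le1+KB+K(e^{ru}\sqrt\pi)^{1/2}.$$
It follows that $q_u(x)\le K(e^{ru}\sqrt\pi+B+B^2)$, and hence
$$e^{-ru}q_u(x)\le K_k\sqrt\pi+K\pi e^{r(u-2k)} .$$
Together with the trivial bound $e^{-ru}q_u\le K$, this proves the lemma. $\square$

## Appendix B. Proof of Theorem 3.3

### B.1. The Forecaster Succeeds for $a<a^*$

Let $\mathcal T$ be the event that $\tau<\infty$ and (2) holds. In the infinite population $W=0$. By Lemma 4.1(a), w.h.p. $A$ does not reach $2m$ before $\tau$, and (2) holds. So the forecaster is nontrivial.

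On any network, $\mathcal T$ implies $A(\tau)\le2m$ and, w.h.p., $W\le2\xi$ up to time $\tau$. Let $t_0=\sigma_j$ with $j=\lfloor\log m-\sqrt{\log m}\rfloor$. Let $n_0=I(t_0)$, and let $\rho_0$ be uniform on $\mathcal I(t_0)$. By Lemma 4.1(b), w.h.p. on $\mathcal T$,
$$n_0\asymp e^{\sqrt{\log m}},\qquad \tau-t_0\sim(\log m)/r,$$
and, for $t_0+u\le\tau$,
$$I(t_0+u)\sim n_0e^{ru},\qquad W(t_0+u)\le K\sqrt{n_0e^{ru}}\,\log m . \tag{12}$$

Suppose (4) is applied from $t_0$ with $\kappa<r/2$ and $t_0+t\le\tau$. By (12), its last two terms then contribute at most $K\ell/\sqrt{n_0}$.

Lemma 4.1(c) gives $C(\tau+s_m(a))\le(1+o(1))m^a$. It remains to prove the matching lower bound for each class.

**Regular networks.** Take $b=\log m$. On $\mathcal T$ we have $\hat N\ge m^{3/2}/(K\log m)$, so $\hat C(s_m(a))\sim m^a$ for $a<3/2$. Apply Theorem 3.1.

**Balanced networks.** Choose $a<\bar a<\min\{3/2,a_1\}$ and $\lambda$ with $\beta J(\bar a)<\kappa<r/2$. Use the setup of Section 4.1, which needs no condition on $R_0$, with $b=\log m$. Then $\delta\le K\log m/\sqrt m$. Put $S=s_m(a)$.

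Repeat the derivation of (9) with $k=0$ and the present $t_0$. This is allowed because $d/t\le a+o(1)$. With Lemma 4.5, it gives
$$e^{-ru}\rho H_sq_u\le K_L(\delta e^{ru+\lambda s})^\alpha+K(\ell/\sqrt{n_0})^\alpha\qquad\text{for }s+u\le T_0+S+3 .$$
The first term is polynomially small in $m$, since $(a-1)\max\{1,\lambda/r\}<1/2$. The second is smaller than every negative power of $\log m$. Hence $\mathcal C(\rho,T_0+S)=o(1)$.

Since $\delta e^{rS}\to0$, Proposition 4.6 and Chebyshev's inequality give $C(\tau+S)\ge(1-KL^{-1/2}-o(1))m^a$. The claim follows because $L$ is arbitrary.

**All networks.** Choose $a<\bar a<a_0$ and $\lambda$ with
$$\beta J(\bar a)<\kappa<r(3/4-\bar a/2).$$
Let $T=r^{-1}\log(m^a/C(t_0))-\eta_m$, where $\eta_m\to0$ slowly enough that $t_0+T\le\tau+s_m(a)$. Put $\epsilon=(\ell n_0^{-1/4})^\alpha$. Below, $X_0\sim\rho_0$.

Let $0\le s\le d$ and $1\le d\le T+4$ be integers, and put $t=\lceil d/\bar a\rceil$. Since $a<\bar a$, we have $t_0+t+1\le\tau$.

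Let $f_y:V\to[0,1]$, for $y\in V$, be $\mathcal F_{t_0}$-measurable functions. Let $f^*$ be their pointwise maximum over $y\in\mathcal I(t_0+st/d)$. We claim that if $\|f^*\|_1\le\mu n_0e^{rd}$ with $\mu\ge1$, then
$$\mathbb E\,(Pf_{X_s})(X_d)\le K\sqrt\mu\,\epsilon . \tag{13}$$

To prove this, let $g(\omega)=(Pf_{\omega(st/d)})(\omega(t))$ and $h=\sum_{x\in\mathcal I(t_0+t)}P(x,\cdot)$. Lemma 4.3(c) and (12) give
$$\sum_v(h_v\wedge h_v^2)\le B:=K\ell\sqrt{n_0e^{rt}}.$$
Separating the sites with $h_v>1$ and using Cauchy–Schwarz on the others,
$$\sum_xg(\omega_x)\le\langle h,f^*\rangle\le B+\sqrt{B\|f^*\|_1}\le K\ell\sqrt\mu\,n_0^{3/4}e^{rt(1/4+\bar a/2)} .$$
By the choice of $\kappa$, the right side of (4) is at most $K\ell\sqrt\mu\,n_0^{-1/4}$. Since $g\le g^\alpha$, this proves (13).

We apply (13) twice.

*First*, take $f_y=1\wedge\Gamma_u(y,\cdot)$. By (3), $\Gamma_u\le K\sum_{w=1}^{u+1}e^{rw}H_w$. By (12), $\|f^*\|_1\le Kn_0e^{r(s+u)}$, so for $d=s+w$ we can take $\mu=Ke^{r(u+1-w)}$. Hence
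$$e^{-ru}\rho_0H_sq_u\le K\epsilon\sum_{w=1}^{u+1}e^{-r(u-w)/2}\le K\epsilon .$$
Thus $\mathcal C(\rho_0,T)\le KT^2\epsilon=o(1)$.

*Second*, let $c$ and $i$ be the mean vectors given $\mathcal F_{t_0}$, with time measured from $t_0$. For $v\le T$, take $s=0$, $d=\lfloor v\rfloor+1$, and $f_y=c(d)$ for all $y$. We have $\|c(d)\|_1\le Kn_0e^{rd}$ and $i(v)\le Kn_0e^{rv}\rho_0H_d$. So (13) gives
$$\langle i(v)P,c(v)\rangle\le Kn_0e^{rv}\epsilon .$$

These two conclusions are $\mathcal F_{t_0}$-measurable and hold w.h.p. on $\mathcal T$. Condition on $\mathcal F_{t_0}$ and assume that they hold. Summing the equations of Lemma 4.2 gives $(\mathbb EI)'=r\,\mathbb EI-\chi$, where $\chi=\beta\langle iP,c\rangle+\sum_y\zeta_y$. The two conclusions show that $\int_0^Te^{-rv}|\chi(v)|\,dv=o(n_0)$.

Therefore $\mathbb EI(v)\sim n_0e^{rv}$ on $[0,T]$, and
$$\mathbb E\,C(T)\ge\mathbb EI(T)+\gamma\int_0^T\mathbb EI(v)\,dv\sim(\beta/r)n_0e^{rT}\sim m^a .$$
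The variance of $C(T)$ is at most $Kn_0e^{2rT}=o(m^{2a})$. Chebyshev's inequality completes the proof. $\square$

### B.2. Every Forecaster Fails for $a>a^*$

Put $T_m=r^{-1}\log(m\log m)$ and $T'=T_m+s_m(a)$. Let $Z(t)$ be the size of the BRW, which is the infinite-population process. On survival, $e^{-rt}Z(t)$ has a positive limit. So w.h.p. one of the following holds:

- $Z(t)\ge e^{rt}/\log m$ for all $t$; or
- $Z$ dies out before $T_m$, after fewer than $\sqrt{\log m}$ births.

Let $\chi(t)$ denote the instantaneous rate of wasted contacts.

**Lemma B.1.** *Suppose that, for some $\eta>0$, w.h.p. $\chi(t)\le m^{-\eta}\sqrt{I(t)}$ for all $t\le T_m$. Then the law of $(C,I)$ on $[0,T_m]$ is within $o(1)$ in total variation of its infinite-population law. The same holds for $O_m$, and w.h.p. $\tau\le T_m$ or $\tau=\infty$.*

*Proof.* From the first time the bound fails, let $(C,I)$ evolve as in the infinite population. This changes its law by $o(1)$.

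Intensities in a smaller filtration are conditional expectations of the original intensities. So in the filtration of $(C,I)$, the infection intensity is $\beta I-\hat\chi$ with $0\le\hat\chi\le m^{-\eta}\sqrt I$. The recovery intensity is $\gamma I$.

The relative entropy between counting processes with intensities $\lambda$ and $\lambda_0$ is $\mathbb E\int(\lambda\log(\lambda/\lambda_0)-\lambda+\lambda_0)\,dt$ (Brémaud 1981). The integrand is at most $(\lambda-\lambda_0)^2/\lambda_0$. Here the relative entropy is therefore at most $m^{-2\eta}T_m/\beta\to0$, and Pinsker's inequality gives the first claim. The others follow from the dichotomy above. $\square$

For each class we construct networks that satisfy Lemma B.1 and have $C(T')=o(m^a)$ w.h.p.

This suffices, for the following reason. The complete network of size $M=\lceil e^m\rceil$ belongs to all three classes, and w.h.p. it agrees with the infinite population until $T'$. On it, $C(\tau+s_m(a))\sim m^a$ when $\tau<\infty$. A reliable nontrivial forecaster must therefore predict at least $m^a/2$ with probability bounded away from zero. By Lemma B.1 it does the same on the constructed network, where that prediction is wrong.

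**A small population ($a>3/2$).** Take the complete network of size $N=\lceil m^{a'}\rceil$, with $3/2<a'<a$. Then $\chi/\sqrt I\le\beta C^{3/2}/N$, and w.h.p. $C(T_m)\le m^{1+o(1)}$. Both requirements follow. This settles the regular class, and also the balanced class when $a>3/2$.

The other two constructions use a parameter $a'\in(1,a)$ and the depth $D=\lceil a'\beta(\log m)/r\rceil$. They begin with layers $0,\dots,D-1$, each of size $M$. The first case is in layer 0, and each of these layers sends its contacts uniformly to the next layer. W.h.p., uniform steps into layers of size at least $M$ cause no collision before $T'$ and add at most $e^{-m/2}\sqrt I$ to $\chi$. We ignore this contribution.

Let $Z^+(t)$ count the BRW particles of generation at least $D-1$ born by time $t$, and put $\nu=(\beta/r)J(a')$. For $t\le T_m$, the Chernoff bound gives
$$\mathbb EZ^+(t)\le Ke^{rt}\,\mathbb P\big(\mathrm{Poisson}(\beta T_m)\ge D-2\big)\le e^{rt}m^{-\nu+o(1)} .$$
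Apply Markov's inequality at the integer times and at $T_m$. W.h.p., $Z^+(t)\le e^{rt}m^{-\nu+o(1)}$ for all $t\le T_m$. On early extinction, $Z^+\equiv0$. On survival,
$$I(t)\ge Z(t)-Z^+(t)\ge e^{rt}/(2\log m).$$

The mean number of particles of generation at most $D$ born by time $T'$ is at most
$$1+\int_0^{T'}\beta e^{ru}\,\mathbb P\big(\mathrm{Poisson}(\beta u)\le D\big)\,du=o(m^a). \tag{14}$$
To see this, split the integral at $(a+a')(\log m)/(2r)$ and use the Chernoff bound on the later part.

**A balanced trap ($a>a_1$).** Choose $a'\in(a_1,a)$, so that $\nu>1/2$. Let layer $D$ have size $M^2$. Its members contact themselves with probability $1-1/M$, and otherwise contact a uniform member of layer 0. Every column of $P$ sums to one.

Here $\chi\le\beta Z^+$, so $\chi/\sqrt I\le m^{1/2-\nu+o(1)}$ and Lemma B.1 applies. W.h.p. no contact leaves layer $D$ before $T'$. Hence (14) gives $C(T')=o(m^a)$.

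**A directed bottleneck ($a>a_0$).** Choose $a'\in(a_0,a)$ and $\eta\in(0,1)$ with $a'+2\nu-\eta>3/2$. Let layer $D$ have size $n_*=\lceil m^{a'-\eta}\rceil$. It sends its contacts uniformly into a last layer of size $M$, which mixes uniformly within itself.

Here $\chi\le\beta(Z^+)^2/n_*$, so
$$\chi/\sqrt I\le m^{3/2-2\nu-a'+\eta+o(1)},$$
and Lemma B.1 applies.

Every case not counted in (14) descends from a case in layer $D$. A case infected at time $u$ has on average at most $Ke^{r(T'-u)}$ descendants by time $T'$. Put $u_*=(a'-\eta/2)(\log m)/r$. The cases in layer $D$ infected after $u_*$ contribute in mean at most
$$Kn_*e^{r(T'-u_*)}=m^{a-\eta/2+o(1)}.$$
Those infected before $u_*$ contribute in mean at most
$$Ke^{rT'}\int_0^{u_*}\mathbb P\big(\mathrm{Poisson}(\beta u)=D-1\big)\,du=o(m^a),$$
again by the Chernoff bound. Thus $C(T')=o(m^a)$ w.h.p. $\square$

## Appendix C. Proof of Proposition 3.2

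We use the classical threshold theorem for well-mixed epidemics (Andersson and Britton 2000, Chapters 3–4). An outbreak whose size tends to infinity infects a fraction $\Phi(\infty)+o(1)$ of the population, with probability tending to one. The same holds when the number of introductions tends to infinity and is a vanishing fraction of the population.

(a) On the clock $A$, infections occur at rate $1-C/N$. So on $\{\tau<\infty\}$,
$$A(\tau)=\sum_{k=1}^{m-1}\frac{e_k}{1-k/N},$$
where the $e_k$ are independent standard exponential variables. This sum has mean $m-1+(1+o(1))m^2/(2N)$ and variance $O(m)$.

Since $b\sqrt m=o(m^2/N)$ and $\mathbb P(\tau<\infty)$ is bounded away from zero, $\hat N/N\to1$ in conditional probability. The claim about the final size follows from the threshold theorem.

(b) Take two blocks of sizes $N$ and $N'$, with the first case in the first block, and put $h=(mN)^{-1/2}$. Let $P$ equal

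- $(1-h)/N$ within the first block,
- $h/N'$ between the blocks, in both directions, and
- $(1-hN/N')/N'$ within the second block.

This matrix is symmetric and stochastic. Since $mh\to0$, w.h.p. none of the first $2m$ contacts leaves the first block. So $O_m$ can be coupled to agree w.h.p. with its counterpart in (a).

Given $\tau<\infty$, the first block has a major outbreak w.h.p. This outbreak sends order $Nh\to\infty$ contacts to the second block. By the threshold theorem, they start an outbreak there of size of order $N'$. $\square$
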